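# A Short Proof of Exponential Convergence for Distributed Bayesian Estimation over Time-varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This note gives a short proof of the large deviation theorem of Paritosh, Atanasov and Martinez for distributed Bayesian estimation by geometric averaging. The network is uniformly strongly connected with edge weights bounded below, the observations are independent over time, and the priors are positive at the true parameter. For each fixed non-optimal parameter, the ratio of its estimated density to that of the true parameter decays exponentially, outside an event of exponentially small probability. The proof is an induction on one fractional moment, using Hölder's inequality. It needs no convergence theorem for matrix products, no moment assumption and no independence across agents. The printed theorem requires three corrections, concerning the edge weights, the step size and the probability exponent. We prove the corrected theorem with a larger decay rate, and show by example that each correction is needed.

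***Index Terms*—** Sensor networks, distributed estimation, social learning, large deviations

## I. Introduction

Sensors that cannot identify a parameter individually can often do so by exchanging estimates with their neighbors [2]. In a widely used rule, each agent multiplies a geometric average of its neighbors' densities by the likelihood of its newest observation. The basic question is how quickly, and how reliably, this rule discards a wrong parameter value.

Nedić, Olshevsky and Uribe [5] answered it for time-varying directed networks with bounded log-likelihood ratios. They combine the geometric convergence of products of stochastic matrices with McDiarmid's inequality. Lalitha, Javidi and Sarwate [3] treated static networks, replacing boundedness by finite moment generating functions (mgfs) and allowing dependence across agents. For static doubly stochastic networks, [6], [7] handle infinitely many hypotheses through Hellinger affinities and a mixing estimate. Recent work [9] studies time-varying aggregation rules on a fixed graph with finitely many signal values.

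Paritosh, Atanasov and Martinez [10, Theorem 1] considered time-varying directed networks and unbounded log-likelihood ratios together. Their argument imports the geometric convergence of matrix products to an absolute probability sequence [4]. It splits each increment of the log ratio into a limiting term and a transient, sums the transients, and differentiates a time-dependent log-mgf at zero. This gives a positive exponent at each large time, and that exponent must still be bounded away from zero uniformly in time.

*Statement of contributions:* We observe that, by Hölder's inequality, the logarithm of a fractional moment of the density ratio obeys a linear consensus inequality. Its input has a fixed sign, so transients can be dropped and the matrix products need only be bounded below. One moment order serves for all times, which gives uniformity at once. The complete proof consists of one elementary lemma and three short steps.

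The statement in [10] is false as printed. We prove it with the corrections listed in Sec. III, whose necessity is shown in Sec. V. For positive weights of at least $1/n$, our decay rate exceeds the corrected rate of [10] by the factor $n^{C+1}$, where $n$ is the number of agents and $C$ is the connectivity period.

The ingredients are known. Fractional moments of likelihood ratios go back to Chernoff [1], and their limiting relation to the KL divergence is standard [11]. The closest precedents are the square-root moment bounds of [6], [7] and the linear recursion for the *mean* log ratio in [5, Lemma 4]. Lemma 1 is a classical fact from consensus theory (see, e.g., [8]), which we prove for completeness.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate through deterministic nonnegative $n\times n$ matrices $A_t$, $t\ge0$. The edge set at time $t$ is $\mathcal E_t=\{(i,j):A_{t,ij}>0\}$.

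**Assumption 1** (Network). *There are an integer $C\ge1$ and a number $\eta>0$ such that, for all $t$:*

1.1 *$A_t$ is row stochastic with positive diagonal;*

1.2 *the graph $(\mathcal V,\mathcal E_t\cup\dots\cup\mathcal E_{t+C-1})$ is strongly connected;*

1.3 *every positive entry of $A_t$ is at least $\eta$.*

Agent $i$ knows a family of densities $q_i(\cdot|x)$, $x\in\mathcal X\subseteq\mathbb R^m$. At time $t$ it observes $z_{i,t}\sim q_i(\cdot|x_\star)$, where $x_\star$ is unknown.

**Assumption 2** (Independence over time). *The vectors $z_t=(z_{1,t},\dots,z_{n,t})$, $t\ge0$, are independent.*

Define
$$
H_i(x)=\mathrm{KL}\big(q_i(\cdot|x_\star)\,\|\,q_i(\cdot|x)\big)\in[0,\infty],\qquad \|H(x)\|_1=\sum_{i\in\mathcal V}H_i(x).
$$
The optimal set is $\mathcal X_\star=\{x:\|H(x)\|_1=0\}$. All its points give each agent the same observation law, so any of them can serve as $x_\star$.

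**Problem 1.** *For $x\notin\mathcal X_\star$, bound the probability that an agent's estimated density at $x$ is not exponentially smaller than its estimated density at $x_\star$.*

## III. Distributed Estimation by Geometric Averaging

The algorithm of [10] starts from deterministic prior densities $p_{i,0}$ and uses a step size $\alpha>0$:
$$
p_{i,t+1}(x)\propto q_i(z_{i,t}|x)^\alpha\prod_{j\in\mathcal V}p_{j,t}(x)^{A_{t,ij}}.\tag{1}
$$
Here $0^0=1$. As in [10], the densities are taken to be finite valued and the right side to be normalizable.

**Assumption 3** (Positive priors). *Each $p_{i,0}$ is positive on $\mathcal X_\star$.*

Fix $x\notin\mathcal X_\star$ and $x_\star\in\mathcal X_\star$, write $H=H(x)$, and set
$$
R_{i,t}=\frac{p_{i,t}(x)}{p_{i,t}(x_\star)},\qquad L_{i,t}=\frac{q_i(z_{i,t}|x)}{q_i(z_{i,t}|x_\star)}.
$$
The denominators are almost surely positive. The normalizing constants cancel, so
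$$
R_{i,t+1}=L_{i,t}^\alpha\prod_{j\in\mathcal V}R_{j,t}^{A_{t,ij}}.\tag{2}
$$
The Chernoff exponent of $\log R_{i,t}$ is
$$
J_{i,t}(a)=\sup_{b>0}\Big\{ab-\frac1t\log\mathbb E[R_{i,t}^b]\Big\}.\tag{3}
$$
This is the function $J_t$ of [10, Eq. (10)], up to an offset in the time indices used there.

Theorem 1 of [10] assumes 1.1, 1.2, Assumptions 2 and 3, independence across agents, and finite mgfs for $\log L_{i,t}$. With $\delta=n^{-(nC+1)}$, $c\in(0,1)$ and $\bar a=-c\delta\|H\|_1$, it asserts that for some $t_0$ and all $t\ge t_0$,
$$
\mathbb P(R_{i,t}>e^{\bar at})\le e^{-tJ_{i,t_0}(\bar a)},\qquad J_{i,t_0}(\bar a)>0.\tag{4}
$$
Three corrections are required.

1. *Weights.* This value of $\delta$ needs a condition on the weights. It is taken from [4], where all positive weights are at least $1/n$.
2. *Step size.* For arbitrary $\alpha>0$, the threshold $\bar a$ must carry a factor $\alpha$.
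3. *Exponent.* Since $J_{i,t}$ can decrease in $t$, the constant $J_{i,t_0}$ must be replaced by $\inf_{\tau\ge t_0}J_{i,\tau}$.

Corollary 1 below is the statement with these corrections.

## IV. Large Deviation Analysis

Besides row stochasticity, we use only one property of the network. For some integer $B\ge0$ and some $\beta>0$,
$$
[A_{k+\ell-1}\cdots A_k]_{ij}\ge\beta\qquad\text{for all } i,j\in\mathcal V,\ k\ge0,\ \ell\ge B.\tag{5}
$$
An empty product is the identity.

**Lemma 1** (Spread of information). *Assumption 1 implies (5) with $B=(n-1)C$ and $\beta=\eta^B$.*

*Proof.* Fix $k$ and $j$. Let $S_\ell$ be the set of $i$ for which the entry in (5) is positive, so that $S_0=\{j\}$. Positive diagonals give $S_\ell\subseteq S_{\ell+1}$. If $S_\ell\ne\mathcal V$, then by 1.2 one of the next $C$ matrices has a positive entry $(i,i')$ with $i\notin S_\ell$ and $i'\in S_\ell$, and so $i\in S_{\ell+C}$. Hence $S_B=\mathcal V$. A positive entry of a product of $B$ matrices is at least $\eta^B$. Further factors on the left replace the entries of column $j$ by averages of them, which preserves the bound. ∎

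**Theorem 1.** *Let Assumptions 2 and 3 hold. Let the matrices $A_t$ be row stochastic and satisfy (5), as they do under Assumption 1. For each $x\notin\mathcal X_\star$, $x_\star\in\mathcal X_\star$ and real $a>-\alpha\beta\|H\|_1$, there are $I>0$ and $t_0\in\mathbb N$ such that, for all $i\in\mathcal V$ and $t\ge t_0$,*
$$
\mathbb P\left(\frac{p_{i,t}(x)}{p_{i,t}(x_\star)}>e^{at}\right)\le e^{-tJ_{i,t}(a)}\le e^{-tI}.
$$

*Proof.* *Step 1: choose the moment.* For $s\in(0,1]$ let
$$
h_i=\mathbb E\big[(1-L_{i,t}^s)/s\big],
$$
which does not depend on $t$. As $s$ decreases from $1$ to $0$, the quantity $(1-y^s)/s$ increases from $1-y$ to $-\log y$. This follows from convexity of $s\mapsto y^s$ when $y>0$, and is clear when $y=0$. Since $\mathbb E[L_{i,t}]\le\int q_i(z|x)\,dz=1$, we get $h_i\ge0$, and monotone convergence gives $h_i\uparrow H_i$ as $s\downarrow0$. Fix $s$ so small that
$$
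\gamma:=\beta\sum_jh_j\quad\text{satisfies}\quad\kappa:=a+\alpha\gamma>0,
$$
and put $b=s/\alpha$.

*Step 2: propagate it.* Choose $K\ge0$ with $R_{j,0}\le e^K$ for all $j$. Let $h=(h_i)_{i\in\mathcal V}$, $u_0=0$ and $u_{t+1}=A_tu_t+h$. We claim that
$$
\mathbb E[R_{i,t}^b]\le\exp(bK-su_{i,t})\qquad\text{for all } i,t.\tag{6}
$$
This holds at $t=0$. By (2), the ratios $R_{j,t}$ depend only on $z_0,\dots,z_{t-1}$, so they are jointly independent of $L_{i,t}$. Hölder's inequality with the weights $A_{t,ij}$, which sum to one, gives
$$
\mathbb E[R_{i,t+1}^b]=\mathbb E[L_{i,t}^s]\;\mathbb E\Big[\prod_j(R_{j,t}^b)^{A_{t,ij}}\Big]\le(1-sh_i)\prod_j\big(\mathbb E[R_{j,t}^b]\big)^{A_{t,ij}}.
$$
Since $1-sh_i\le e^{-sh_i}$, (6) follows by induction.

*Step 3: apply Markov's inequality.* The $t$ terms of
$$
u_t=h+A_{t-1}h+\dots+A_{t-1}\cdots A_1h
$$
are nonnegative vectors. By (5), every term after the first $B$ has all entries at least $\gamma$. Thus $u_{i,t}\ge(t-B)\gamma$, and (6) gives
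$$
e^{-abt}\,\mathbb E[R_{i,t}^b]\le\exp\big(-b(\kappa t-K-\alpha\gamma B)\big).
$$
Hence $J_{i,t}(a)\ge I:=b\kappa/2$ for all $t>2(K+\alpha\gamma B)/\kappa$. Finally, Markov's inequality gives $\mathbb P(R_{i,t}>e^{at})\le e^{-ab't}\,\mathbb E[R_{i,t}^{b'}]$ for every $b'>0$. The infimum of the right side over $b'$ is $e^{-tJ_{i,t}(a)}$. ∎

**Remark 1.** *No mgf assumption is needed because the moments of $L_{i,t}$ of order $s\in(0,1]$ are automatically at most one. The theorem also covers $\|H\|_1=\infty$, in which case every real $a$ is allowed.*

**Corollary 1** (Theorem 1 of [10], corrected). *Let Assumptions 1–3 hold with $\eta=1/n$. Let $x\notin\mathcal X_\star$ have $\|H\|_1<\infty$, and let $c\in(0,1)$, $\delta=n^{-(nC+1)}$ and $\bar a=-c\alpha\delta\|H\|_1$. There is $t_0$ such that, for all $i\in\mathcal V$ and $t\ge t_0$,*
$$
\mathbb P(R_{i,t}>e^{\bar at})\le\exp\Big(-t\inf_{\tau\ge t_0}J_{i,\tau}(\bar a)\Big),\qquad\inf_{\tau\ge t_0}J_{i,\tau}(\bar a)>0.
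$$
*The same holds for the printed threshold $\bar a=-c\delta\|H\|_1$ whenever $\alpha\ge n^{-(C+1)}$, and in particular for $\alpha=1$.*

*Proof.* Lemma 1 gives $\beta=n^{-(n-1)C}=n^{C+1}\delta$. In both cases $\bar a>-\alpha\beta\|H\|_1$, so Theorem 1 applies, and the infimum is at least $I$. ∎

The condition $\|H\|_1<\infty$ serves only to make $\bar a$ a real number.

**Remark 2.** *Theorem 1 also covers every network to which the argument of [10] applies, whatever its weights. That argument rests on bounds $|[A_t\cdots A_k]_{ij}-\phi_j(k)|\le2\lambda^{t-k}$ and $\phi_j(k)\ge\delta$. If these hold for some $\lambda\in(0,1)$ and some $\delta>0$, then (5) holds with $\beta=\delta-2\lambda^{B-1}>c\delta$ for large $B$. The threshold $-c\alpha\delta\|H\|_1$ is therefore allowed with that $\delta$.*

**Corollary 2** (Almost sure decay). *Under the hypotheses of Theorem 1, for each fixed $x\notin\mathcal X_\star$ and each $i\in\mathcal V$,*
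$$
\limsup_{t\to\infty}\frac1t\log R_{i,t}\le-\alpha\beta\|H\|_1\quad\text{a.s.}
$$

*Proof.* The bounds $e^{-tI}$ are summable. Apply the Borel–Cantelli lemma for a sequence of values of $a$ decreasing to $-\alpha\beta\|H\|_1$. ∎

## V. Evaluation of the Corrections

One Gaussian example shows that none of the three corrections can be omitted. Take $n=2$ and $C=1$, so that $\delta=1/8$. Let both rows of every $A_t$ equal $(1-\varepsilon,\varepsilon)$, with $0<\varepsilon<1$. Let $\mathcal X=\mathbb R$, $x_\star=0$, and
$$
q_1(\cdot|x)=\mathcal N(0,1),\qquad q_2(\cdot|x)=\mathcal N(x,1),\qquad p_{1,0}=p_{2,0}=\mathcal N(0,2),
$$
where the second argument is the variance. With all observations independent, every assumption of [10] holds.

At $x=2$ we have $\|H\|_1=2$, so the printed threshold is $\bar a=-c/4$. Also $\log R_{i,0}=-1$, $L_{1,t}=1$ and $\log L_{2,t}\sim\mathcal N(-2,4)$. By (2), $R_{1,1}=e^{-1}$ and $R_{2,t}=L_{2,t-1}^\alpha R_{1,t}$ for $t\ge1$. Therefore
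$$
\log R_{1,t}=-1+\alpha\varepsilon\sum_{k=0}^{t-2}\log L_{2,k},\qquad t\ge1.\tag{7}
$$
By the law of large numbers, $t^{-1}\log R_{1,t}\to-2\alpha\varepsilon$. Thus $\mathbb P(R_{1,t}>e^{\bar at})\to1$ whenever $\alpha\varepsilon<c/8$.

*Weights:* Take $\alpha=1$ and $\varepsilon<c/8$. No bound with a positive exponent holds, so a condition on the weights is necessary.

*Step size:* Take $\varepsilon=1/2$, so that all weights equal $1/n$. If $\alpha<1/4$, the printed threshold fails for every $c\in(4\alpha,1)$. The condition $\alpha\ge n^{-(C+1)}=1/4$ in Corollary 1 is thus sharp in this example.

*Exponent:* Take $\varepsilon=1/2$ and $\alpha=1$. By (7), $\log R_{1,t}\sim\mathcal N(-t,t-1)$. Hence $J_{1,1}(\bar a)=\infty$, and for $t\ge2$,
$$
J_{1,t}(\bar a)=\frac{t}{t-1}\cdot\frac{(1+\bar a)^2}{2}.
$$
The Gaussian tail asymptotics give
$$
\lim_{t\to\infty}-\frac1t\log\mathbb P(R_{1,t}>e^{\bar at})=\frac{(1+\bar a)^2}{2}.
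$$
Every $J_{1,t_0}(\bar a)$ strictly exceeds this limit, so (4) fails for every choice of $t_0$. With the time indices of [10, Eqs. (8)–(10)], the exponent is $(1+\bar a+1/t_0)^2/2$, which also exceeds the limit.

## VI. Conclusion

The corrected large deviation theorem of [10] follows from Hölder's inequality, Markov's inequality and a lower bound on products of the weight matrices. The proof dispenses with the convergence theory of those products, with moment assumptions and with independence across agents. Like the original theorem, the result is pointwise in $x$. We make no claim about uniform convergence over a continuous parameter space or about the modes of the estimated densities.

## References

[1] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23(4):493–507, 1952.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi. Non-Bayesian social learning. *Games Econ. Behav.*, 76(1):210–225, 2012.

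[3] A. Lalitha, T. Javidi, and A. D. Sarwate. Social learning and distributed hypothesis testing. *IEEE Trans. Inf. Theory*, 64(9):6161–6179, 2018.

[4] A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Trans. Autom. Control*, 60(3):601–615, 2015.

[5] A. Nedić, A. Olshevsky, and C. A. Uribe. Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs. In *Proc. Am. Control Conf.*, pages 5884–5889, 2015. arXiv:1410.1977.

[6] A. Nedić, A. Olshevsky, and C. A. Uribe. Distributed learning with infinitely many hypotheses. arXiv:1605.02105, 2016.

[7] A. Nedić, A. Olshevsky, and C. A. Uribe. Distributed learning for cooperative inference. arXiv:1704.02718, 2017.

[8] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Autom. Control*, 54(1):48–61, 2009.

[9] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides. Non-Bayesian social learning with heterogeneous and time-varying aggregation rules. arXiv:2610.13611, 2026.

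[10] P. Paritosh, N. Atanasov, and S. Martinez. Distributed Bayesian estimation of continuous variables over time-varying directed networks. *IEEE Control Syst. Lett.*, 2022. DOI 10.1109/LCSYS.2022.3167654.

[11] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 60(7):3797–3820, 2014.
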